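\documentclass{amsart}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\su}{\mathsf{u}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
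\numberwithin{equation}{section}

\begin{document}

\title{On the face-lift in controller-stopper games with two payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a controller-stopper game for a jump diffusion in which the controller, with payoff $f$, commits to a control, and the stopper, with payoff $g$, replies with his earliest optimal stopping time. The payoffs are bounded and continuous, and the jumps have finite intensity. The cases $f=g$ and $f=-g$ are the cooperative and zero-sum games of Bayraktar and Li [Applied Mathematics and Optimization, 2019], who found a terminal face-lift in the first and none in the second. We determine the face-lift for every pair $(f,g)$ when the drift is freely controlled. It is the value of a linear program whose constraints are Doob's maximal inequalities, with the running maximum replaced by the mountain-pass level of $g$. For general Lipschitz dynamics the same program bounds the face-lift from above. It follows that no dynamics produces a face-lift exactly when $f$ is a concave non-increasing function of $g$ along each branch of the tree of sublevel sets of $g$. With a free drift and no jumps, the program gives the value for every horizon. When the jump sizes are free as well, the effect of the mountain passes decays exponentially with the horizon.
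\end{abstract}

\maketitle

\section{Introduction}

In a controller-stopper game one player steers a state process and the other decides when it ends. The zero-sum game was solved for linear diffusions in \cite{KS01} and in increasing generality in \cite{KZ08,BH13,NZ15}; see \cite{Per26} for recent work. For the cooperative game see \cite{Kry80,KZ06}. Bayraktar and Li \cite{BL} treat both games for jump diffusions with possibly unbounded controls, and they point out a difference between them. As $t$ approaches the terminal time $T$, the value of the zero-sum game converges to the payoff, whereas that of the cooperative game may converge to a larger function. Such a limit is called a \emph{face-lift}, as in the theory of constrained hedging \cite{BCS98}.

In this paper we ask what lies between these two cases. Let the controller have a payoff $f$ of her own and the stopper a payoff $g$, both bounded and continuous. She announces a control, and he replies with his earliest optimal stopping time. Let $V(t,x)$ be the supremum of her expected payoffs. The two games of \cite{BL} are $f=g$ and $f=-g$. \emph{What is the face-lift for a general pair $(f,g)$, and which pairs have none?}

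The answer depends on the topology of $g$. Let
\begin{equation}\label{eq:ell}
\ell(x,z):=\inf\Big\{\max_{\gamma}g:\ \gamma\text{ is a continuous path from $x$ to $z$}\Big\}
\end{equation}
be the height of the lowest pass between $x$ and $z$. For $g(x)<\sup g$, let $\hat f(x)$ be the supremum of $\E f(Z)$ over all random points $Z$ with $\ell(x,Z)<\sup g$ such that
\begin{equation}\label{eq:intro}
s\,\P\big(\ell(x,Z)\geq s\big)\leq \E\big[g(Z)\one_{\{\ell(x,Z)\geq s\}}\big]\qquad\text{for all } s\geq g(x).
\end{equation}
At maximum points of $g$ put $\hat f=f$. For Lipschitz dynamics with total jump intensity $\kappa<\infty$, we prove the following.
\begin{enumerate}[(1)]
\item One always has $V(t,x)\leq\hat f(x)+(1-e^{-\kappa(T-t)})(\sup f-\inf f)$.
\item If the drift can be chosen freely without enlarging the volatility (Assumption~\ref{ass:drift}), then $V(t,x)\to\hat f(x)$ as $t\uparrow T$, whatever the jumps are. If moreover there are no jumps, then $V(t,\cdot)=\hat f$ for all $t<T$.
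\item The function $\hat f$ is the least majorant of $f$ which is a concave non-increasing function of $g$ along each branch of the tree of sublevel sets of $g$ (Definition~\ref{def:opposed}). The face-lift is absent for all dynamics if and only if $f$ itself has this form.
\item If the drift and the jump sizes are both free and $g(x)<\sup g$, then $V(t,x)$ is within $e^{-\kappa(T-t)}(\sup f-\inf f)$ of the value of the program that keeps only the constraint $s=g(x)$ in \eqref{eq:intro}.
\end{enumerate}

The mechanism is as follows. Close to $T$ a jump is unlikely, so the controller has to move the state continuously, and the stopper can intercept it on top of a pass. To cross a pass of height $s$ she must therefore promise him at least $s$ in conditional expectation. This gives \eqref{eq:intro}. With a free drift, these threshold deviations turn out to be the only ones that constrain her. We use no dynamic programming principle, comparison principle or smoothness. We do not identify the limit when only the volatility is unbounded, and for $t<T$ in the presence of jumps we obtain bounds rather than a general formula.

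Nash equilibria of non-zero-sum games of control and stopping are studied in \cite{KL12}. For games with commitment, the closest works that we know are \cite{HHHP} and \cite{KSZ}. Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"i \cite{HHHP} rewrite Stackelberg games between two controllers as problems with target constraints and characterize them by HJB equations; see also \cite{ZZ22} for contracts with an agent who may quit. Koh, Sanguanmoo and Zhong \cite{KSZ} let a principal choose a c\`adl\`ag martingale of beliefs for an agent who stops. They reduce the problem to a convex program with one obedience constraint for each date, and prove strong duality. Our reduction has a similar form. Their state can jump at will, however, so no passes arise, whereas our constraints are indexed by height and survive as the horizon vanishes. We are not aware of an earlier identification of the face-lift in a non-zero-sum controller-stopper game.

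Two of our tools are borrowed. Inequalities like \eqref{eq:intro} appear in Rogers' description \cite{Rog93} of the joint law of a martingale's maximum and terminal value, and our controller draws her lottery in the order used by Az\'ema and Yor \cite{AY79}. To control all best replies at once we tilt the follower's payoff by a small multiple of the leader's, a device known in bilevel optimization \cite{LM96}.

Here is the plan of the paper. Section~\ref{sec:setup} defines the game and the function $\hat f$. Section~\ref{sec:analysis} gives a dual formula, an envelope characterization and a recursion for $\hat f$. Section~\ref{sec:terminal} studies the game near the terminal time, and Section~\ref{sec:horizon} treats arbitrary horizons. The main results are Theorems~\ref{thm:upper}, \ref{thm:main} and \ref{thm:horizon} and Corollary~\ref{cor:criterion}. The appendices contain a tracking lemma and two stability estimates for nearly optimal stopping times.

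\medskip
\noindent\textbf{Notation.} We write $\|f\|$ for the supremum norm and $\osc f:=\sup f-\inf f$. The total mass of a measure $\pi$ is $|\pi|$, and $\delta_z$ is the unit mass at $z$. For a bounded set $A\subset\R^2$ with convex hull $\conv A$, put
\[
\cav[A](y):=\sup\{v:\ (y',v)\in\conv A\text{ for some }y'\geq y\}.
\]

\section{Setting up the Game}\label{sec:setup}

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N(dr,de)$ on $[0,T]\times E$, where $E$ is a Borel subset of a Euclidean space. The intensity of $N$ is $dr\,m(de)$, with $\kappa:=m(E)<\infty$. Finitely many independent measures of this kind, as in \cite{BL}, can be merged into one. The probability that $N$ has no point in $(t,T]\times E$ is
\[
p_t:=e^{-\kappa(T-t)}.
\]
Let $(\Fc^t_r)_{r\in[t,T]}$ be the augmented filtration of the increments of $W$ and $N$ after $t$, and let $\Tc_t$ be the set of its stopping times with values in $[t,T]$. Given a non-empty Borel subset $U$ of a Euclidean space, let $\Uc^t$ be the set of predictable $U$-valued processes $\nu$ with $\E\int_t^T|\nu_r|^2dr<\infty$. The state $X=X^\nu$ solves
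\begin{equation}\label{eq:sde}
dX_r=b(r,X_r,\nu_r)\,dr+\sigma(r,X_r,\nu_r)\,dW_r+\int_E\beta(r,X_{r-},\nu_r,e)\,N(dr,de),\qquad X_t=x.
\end{equation}
The next assumption is in force throughout.

\begin{assumption}\label{ass:standing}
The payoffs $f,g:\R^d\to\R$ are bounded and continuous. The coefficients $b$ and $\sigma$ are continuous, Lipschitz in $x$ uniformly in $(r,u)$, and locally Lipschitz in $(x,u)$ uniformly in $r$. The coefficient $\beta$ is Borel, and $|b|+|\sigma|+|\beta|\leq L(1+|x|+|u|)$ for a constant $L$.
\end{assumption}

Solving \eqref{eq:sde} between the jump times gives a unique strong solution. The following condition will be imposed only where stated.

\begin{assumption}[Free drift]\label{ass:drift}
There is a Lipschitz map $\su:\R^d\to U$ such that
\[
|b(r,x,\su(v))-v|+|\sigma(r,x,\su(v))|\leq L(1+|x|)\qquad\text{for all }r,x,v.
\]
\end{assumption}

The basic example is $b=b_0(r,x)+u$ and $\sigma=\sigma_0(r,x)$, with $U=\R^d$ and any $\beta$. The volatility may be degenerate.

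\subsection{The value functions}
Let $Z$ be an adapted c\`adl\`ag process and $\delta\geq0$. We call $\rho\in\Tc_t$ \emph{$\delta$-optimal for $Z$} if $\E g(Z_\rho)\geq\E g(Z_\tau)-\delta$ for all $\tau\in\Tc_t$. The process $g(X^\nu)$ is bounded, right-continuous and quasi-left-continuous. Hence there is a smallest $0$-optimal stopping time $\rho^\nu$ for $X^\nu$, namely the first time at which $g(X^\nu)$ meets its Snell envelope \cite[Theorem 2.2]{PS06}. The value of the game to the controller is
\[
V(t,x):=\sup_{\nu\in\Uc^t}\E f\big(X^\nu_{\rho^\nu}\big).
\]
For $f=g$ it equals $\sup_\nu\sup_\rho\E g(X^\nu_\rho)$, and for $f=-g$ it equals $-\inf_\nu\sup_\rho\E g(X^\nu_\rho)$. To examine the role of the tie-breaking rule, we also define
\[
\underline V_\delta(t,x):=\sup_{\nu\in\Uc^t}\inf_\rho\E f(X^\nu_\rho),\qquad
\overline V_\delta(t,x):=\sup_{\nu\in\Uc^t}\sup_\rho\E f(X^\nu_\rho),
\]
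where $\rho$ ranges over the $\delta$-optimal stopping times for $X^\nu$. Thus $\underline V_\delta\leq V\leq\overline V_\delta$.

\begin{remark}
If $\rho$ is optimal for $X$, the martingale $Y_r=\E[g(X_\rho)\mid\Fc^t_r]$ satisfies $Y\geq g(X)$ on $[t,\rho]$ and $Y_\rho\leq g(X_\rho)$. These are the constraints of the non-cooperative and cooperative target problems of \cite{BL}. The present game imposes both at once.
\end{remark}

\subsection{The candidate face-lift}
Put $M:=\sup g$. The function $\ell$ of \eqref{eq:ell} is symmetric, and
\begin{equation}\label{eq:ultra}
\ell(x,x)=g(x),\qquad g(x)\vee g(z)\leq\ell(x,z)\leq\ell(x,w)\vee\ell(w,z).
\end{equation}
It is continuous in $z$, since $|\ell(x,z)-\ell(x,z')|$ is at most the oscillation of $g$ on the segment $[z,z']$. Polygonal paths give the same infimum in \eqref{eq:ell}.

\begin{definition}
For $g(x)<M$ let $O_x:=\{z:\ell(x,z)<M\}$, and let $\Dc(x)$ be the set of probability measures $\mu$ on $O_x$ such that
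\begin{equation}\label{eq:doob}
\int\big(g(z)-s\big)\one_{\{\ell(x,z)\geq s\}}\,\mu(dz)\geq0\qquad\text{for all }s\in[g(x),M).
\end{equation}
Set
\begin{equation}\label{eq:fhat}
\hat f(x):=\sup_{\mu\in\Dc(x)}\int f\,d\mu\quad\text{if }g(x)<M,\qquad \hat f(x):=f(x)\quad\text{if }g(x)=M.
\end{equation}
\end{definition}

The set $\Dc(x)$ is convex and contains $\delta_x$, so $\hat f\geq f$. At the level $s=g(x)$, condition \eqref{eq:doob} reads $\int g\,d\mu\geq g(x)$.

For $s\in[g(x),M)$ define
\[
\Sigma_x(s):=\{w\in\R^d:\ g(w)=\ell(x,w)=s\}.
\]
If the graph of $g$ is flooded up to height $s$, this is the shore of the lake that contains $x$. Lakes merge as $s$ grows, so they form a tree, and $s\mapsto\Sigma_x(s)$ follows the branch that starts at $x$.

\begin{definition}\label{def:opposed}
A function $F:\R^d\to\R$ is \emph{opposed to $g$} if, for each $x$ with $g(x)<M$, there is a concave non-increasing $\varphi_x:[g(x),M)\to\R$ such that $F=\varphi_x(s)$ on $\Sigma_x(s)$ for every $s\in[g(x),M)$.
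\end{definition}

\section{Analysis of $\hat f$ defined in \eqref{eq:fhat}}\label{sec:analysis}

Throughout this section $x$ is a point with $a:=g(x)<M$.

\begin{lemma}\label{lem:shore}
Let $s\in[a,M)$.
\begin{enumerate}[(i)]
\item The set $\Sigma_x(s)$ is not empty, and $\Sigma_x(s)\subset\Sigma_z(s)$ whenever $\ell(x,z)\leq s$.
\item Let $w\in\Sigma_x(s)$. Then $\Dc(w)$ consists of the probability measures $\mu$ on $O_x$ which satisfy $\int g\,d\mu\geq s$ and satisfy \eqref{eq:doob} at all levels in $(s,M)$. Moreover, $\Dc(w)=\{\mu\in\Dc(x):\int g\,d\mu\geq s\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Follow a path from $x$ to a point where $g>s$. Its first point with $g=s$ lies in $\Sigma_x(s)$. If $w\in\Sigma_x(s)$ and $\ell(x,z)\leq s$, then $s=g(w)\leq\ell(z,w)\leq s$ by \eqref{eq:ultra}.

(ii) By \eqref{eq:ultra}, $\ell(w,\cdot)=\ell(x,\cdot)\vee s$, which gives the first statement. For the second, let $s'\in[a,s]$. Since $g<s'$ on $\{\ell(x,\cdot)<s'\}$, the integral in \eqref{eq:doob} at level $s'$ is at least $\int g\,d\mu-s'$. This is non-negative when $\int g\,d\mu\geq s$.
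\end{proof}

\begin{lemma}\label{lem:tails}
Let $\mu=\sum_{i=1}^nq_i\delta_{z_i}\in\Dc(x)$, labelled so that $\ell_i:=\ell(x,z_i)$ is non-decreasing in $i$. Then
\[
\sum_{j=i}^nq_j\big(g(z_j)-\ell_i\big)\geq0\qquad\text{for }1\leq i\leq n.
\]
\end{lemma}

\begin{proof}
Take $s=\ell_i$ in \eqref{eq:doob} and drop the terms with $j<i$. They have $g(z_j)\leq\ell_j=\ell_i$, so they are non-positive.
\end{proof}

\subsection{Duality}
For $z\in O_x$ and $s\in[a,M]$ put
\[
k(z,s):=\frac{g(z)-s}{M-s}\quad\text{if }s\leq\ell(x,z),\qquad k(z,s):=0\quad\text{otherwise}.
\]
The normalization by $M-s$ is what keeps the Lagrange multipliers bounded.

\begin{theorem}\label{thm:dual}
We have
\begin{equation}\label{eq:dual}
\hat f(x)=\min_\pi\ \sup_{z\in O_x}\Big\{f(z)+\int k(z,s)\,\pi(ds)\Big\},
\end{equation}
where $\pi$ ranges over the finite non-negative measures on $[a,M)$. The supremum in \eqref{eq:fhat} may be restricted to finitely supported measures. If $\pi$ is a minimizer and $w_s\in\Sigma_x(s)$ for $s\in[a,M)$, then
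\begin{equation}\label{eq:mass}
\limsup_{s\uparrow M}f(w_s)+|\pi|\leq\hat f(x).
\end{equation}
\end{theorem}

\begin{proof}
Denote the supremum in \eqref{eq:dual} by $J(\pi)$, and put $k_\mu(s):=\int k(z,s)\mu(dz)$. A probability measure $\mu$ on $O_x$ belongs to $\Dc(x)$ if and only if $k_\mu\geq0$. Let $\mathcal P_0$ be the set of finitely supported probability measures on $O_x$, and let $c_0$ be the supremum of $\int f\,d\mu$ over $\mathcal P_0\cap\Dc(x)$.

\textbf{Step 1.} Since $k\leq1$, Tonelli's theorem gives $\int f\,d\mu\leq\int f\,d\mu+\int k_\mu\,d\pi\leq J(\pi)$ for $\mu\in\Dc(x)$. Hence $c_0\leq\hat f(x)\leq J(\pi)$ for every $\pi$.

\textbf{Step 2.} Each $k(z,\cdot)$ is bounded and lower semi-continuous on $[a,M]$. Indeed, it is continuous on $[a,\ell(x,z)]$, non-positive at $\ell(x,z)$, and zero afterwards. For $\mu\in\mathcal P_0$ we can therefore define $e(\mu):=-\min_{[a,M]}k_\mu$, and $e(\mu)\geq0$ because $k_\mu(M)=0$. We claim that
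\begin{equation}\label{eq:penalty}
\int f\,d\mu-e(\mu)\osc f\leq c_0.
\end{equation}
Let $\theta>e(\mu)$, and let $h<M$ be the maximum of $\ell(x,\cdot)$ on the support of $\mu$. Choose $M'\in(h,M)$ with $\theta(M'-h)/(M-h)\geq e(\mu)$, and take $w\in\Sigma_x(M')$. On $[a,h]$ we have $\theta k(w,\cdot)\geq e(\mu)$. On $(h,M]$ we have $k_\mu=0$ and $k(w,\cdot)\geq0$. So $(\mu+\theta\delta_w)/(1+\theta)$ belongs to $\mathcal P_0\cap\Dc(x)$, and its $f$-integral is at least $\int f\,d\mu-\theta\osc f$. Letting $\theta\downarrow e(\mu)$ proves \eqref{eq:penalty}.

\textbf{Step 3.} We use the following case of Fan's minimax theorem \cite{Fan53}. Let $\Pi$ be a compact convex set in a Hausdorff topological vector space and $\mathcal P_0$ a convex set. If $\Phi:\Pi\times\mathcal P_0\to\R$ is affine in each variable and lower semi-continuous in the first, then $\min_\Pi\sup_{\mathcal P_0}\Phi=\sup_{\mathcal P_0}\min_\Pi\Phi$.

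Let $\Pi$ be the set of non-negative measures on $[a,M]$ of mass at most $\osc f$, with the weak topology, and let $\Phi(\pi,\mu)=\int f\,d\mu+\int k_\mu\,d\pi$. Then $\min_\Pi\Phi(\cdot,\mu)$ is the left side of \eqref{eq:penalty}. Hence some $\pi\in\Pi$ has $J(\pi)\leq c_0$. An atom of $\pi$ at $M$ does not affect $J$ and can be removed. Together with Step 1, this proves the first two statements.

Finally, \eqref{eq:dual} at $z=w_s$ gives
\[
f(w_s)+\int_{[a,s]}\frac{s-s'}{M-s'}\,\pi(ds')\leq\hat f(x).
\]
The integral increases to $|\pi|$ as $s\uparrow M$, which proves \eqref{eq:mass}.
\end{proof}

\subsection{The envelope property}

\begin{theorem}\label{thm:envelope}
The function $\hat f$ is the least majorant of $f$ that is opposed to $g$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shore}(ii), the value of $\hat f$ at every point of $\Sigma_x(s)$ is
\begin{equation}\label{eq:B}
B_x(s):=\sup\Big\{\int f\,d\mu:\ \mu\in\Dc(x),\ \int g\,d\mu\geq s\Big\}.
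\end{equation}
This function of $s$ is non-increasing, and it is concave because $\Dc(x)$ is convex. So $\hat f$ is opposed to $g$.

Now let $F\geq f$ be opposed to $g$, with functions $\varphi_z$ as in Definition~\ref{def:opposed}. On $\{g=M\}$ we have $F\geq f=\hat f$. For $g(x)<M$, take $\mu$ as in Lemma~\ref{lem:tails}, with all $q_i>0$. Let $m_i$ and $F_i$ be the averages of $g$ and $F$ over $z_i,\dots,z_n$ with weights proportional to $q_i,\dots,q_n$. By that lemma, $\ell_i\leq m_i<M$. We show by backward induction that $F_i\leq\varphi_x(m_i)$.

For $i=n$ we have $g(z_n)=m_n\geq\ell_n$. Hence $z_n\in\Sigma_x(m_n)$ and $F_n=\varphi_x(m_n)$. For $i<n$ put $\theta=q_i/(q_i+\dots+q_n)$. We have $F(z_i)=\varphi_{z_i}(g(z_i))$, and $\varphi_{z_i}=\varphi_x$ on $[\ell_i,M)$ by Lemma~\ref{lem:shore}(i). This interval contains $m_i$ and $m_{i+1}$. The induction hypothesis and concavity give
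\[
F_i\leq\theta\varphi_{z_i}(g(z_i))+(1-\theta)\varphi_{z_i}(m_{i+1})\leq\varphi_{z_i}(m_i)=\varphi_x(m_i).
\]
Therefore $\int f\,d\mu\leq F_1\leq\varphi_x(m_1)\leq\varphi_x(a)=F(x)$. Finitely supported measures suffice by Theorem~\ref{thm:dual}, so $\hat f(x)\leq F(x)$.
\end{proof}

\subsection{Finitely many passes}
Call $h<M$ a \emph{pass level from $x$} if $g(z)<\ell(x,z)=h$ for some $z$. When there are finitely many such levels, $\hat f(x)$ is found by finitely many one-dimensional concavifications, whatever the dimension $d$.

\begin{proposition}\label{prop:recursion}
Suppose that the pass levels from $x$ which exceed $h_0:=a$ are $h_1<\dots<h_n$, where $n\geq0$. Put $h_{n+1}:=M$ and $A_j:=\{(g(z),f(z)):\ell(x,z)<h_{j+1}\}$, and define
\[
v_n:=\cav[A_n](h_n),\qquad v_j:=\cav\big[A_j\cup\{(h_{j+1},v_{j+1})\}\big](h_j)\quad(0\leq j<n).
\]
Then $\hat f(x)=v_0$.
\end{proposition}

\begin{proof}
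Let $\Dc_j:=\{\mu\in\Dc(x):\int g\,d\mu\geq h_j\}$. By Lemma~\ref{lem:shore}(ii), membership in $\Dc_j$ amounts to the mean condition together with \eqref{eq:doob} at the levels $s>h_j$. By Theorem~\ref{thm:dual} applied at a point of $\Sigma_x(h_j)$, finitely supported measures suffice to compute $B_x(h_j)$ in \eqref{eq:B}. We prove $B_x(h_j)=v_j$ by backward induction.

A point $z$ with $\ell(x,z)<h_{j+1}$ contributes a non-negative amount to \eqref{eq:doob} at any level $s>h_j$. Indeed, if $\ell(x,z)\geq s$, then $\ell(x,z)$ is not a pass level, so $g(z)=\ell(x,z)\geq s$. This proves $B_x(h_n)=v_n$. It also proves $B_x(h_j)\geq v_j$ for $j<n$: in a convex combination that competes for $v_j$, replace the point $(h_{j+1},v_{j+1})$ by a nearly optimal element of $\Dc_{j+1}$.

Conversely, let $\mu\in\Dc_j$ be finitely supported. If $\int g\,d\mu\geq h_{j+1}$, then $\int f\,d\mu\leq v_{j+1}\leq v_j$. Otherwise write $\mu=\mu^++\mu^-$, where $\mu^+$ is the restriction of $\mu$ to $\{\ell(x,\cdot)\geq h_{j+1}\}$. The integral of $g-h_{j+1}$ is non-negative under $\mu^+$ and negative under $\mu$. It thus vanishes under $\mu':=\mu^++\theta\mu^-$ for some $\theta\in[0,1)$. Either $\mu'=0$ or $\mu'/|\mu'|\in\Dc_{j+1}$, so $\int f\,d\mu'\leq|\mu'|v_{j+1}$. Since $\mu=\mu'+(1-\theta)\mu^-$, we obtain $\int f\,d\mu\leq v_j$.
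\end{proof}

\begin{example}\label{ex:wells}
Let $d=1$ and $0<h<1$. Let $g=0$ on $(-\infty,0]$, $g(1)=h$, $g(2)=0$ and $g=1$ on $[3,\infty)$, with linear interpolation in between. Let $f=(1-g/h)^+\one_{[1,\infty)}$. From $x=0$ the only pass level is $h$, and the recursion gives $\hat f(0)=v_0=v_1=1-h$. The stopper is indifferent between the points $0$ and $2$, and $f(2)=1$. Nevertheless the pass between them costs the controller exactly $h$.
\end{example}

\section{The Game near the Terminal Time}\label{sec:terminal}

\subsection{An upper bound for all dynamics}
We first record what the stopper's threshold deviations imply.

\begin{lemma}\label{lem:threshold}
Let $Z$ be an adapted c\`adl\`ag process with $Z_t=x$, whose paths are continuous on an event $\Omega_0$ of probability $p$. Let $\rho$ be $\delta$-optimal for $Z$, and put $\tau_s:=\inf\{r\in[t,T]:g(Z_r)\geq s\}$, with $\inf\emptyset=\infty$. Then, for $s\leq M$,
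\begin{gather}
\big(s-g(Z_\rho)\big)\one_{\{s\leq\ell(x,Z_\rho)\}}\leq\big(s-g(Z_\rho)\big)\one_{\{\tau_s\leq\rho\}}\quad\text{on }\Omega_0,\label{eq:pathwise}\\
\E\big[\big(s-g(Z_\rho)\big)\one_{\{\tau_s\leq\rho\}}\one_{\Omega_0}\big]\leq\delta+(1-p)(M-s).\label{eq:threshold}
\end{gather}
\end{lemma}

\begin{proof}
On $\Omega_0$, the inequality $s\leq\ell(x,Z_\rho)$ implies $\tau_s\leq\rho$, while $s>\ell(x,Z_\rho)$ implies $s>g(Z_\rho)$. This gives \eqref{eq:pathwise}. By right-continuity, $g(Z_{\tau_s})\geq s$ on $\{\tau_s\leq T\}$. Hence
\[
\delta\geq\E\big[g(Z_{\rho\wedge\tau_s})-g(Z_\rho)\big]\geq\E\big[\big(s-g(Z_\rho)\big)\one_{\{\tau_s\leq\rho\}}\big].
\]
Off $\Omega_0$ the last integrand is at least $-(M-s)$, and \eqref{eq:threshold} follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:standing}, for all $t<T$ and $x\in\R^d$,
\begin{equation}\label{eq:upper}
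V(t,x)\leq\hat f(x)+(1-p_t)\osc f.
\end{equation}
If $\beta\equiv0$, then $V(t,x)\leq\hat f(x)$. In addition, $\liminf_{t\uparrow T}\inf_{\delta\geq0}\underline V_\delta(t,x)\geq f(x)$.
\end{theorem}

\begin{proof}
Under a constant control, $\sup_{[t,T]}|X-x|\to0$ in probability as $t\uparrow T$. This proves the last statement.

Fix $\nu$ and apply Lemma~\ref{lem:threshold} with $Z=X^\nu$, $\rho=\rho^\nu$ and $\delta=0$. For $\Omega_0$ take the event that $N$ has no point in $(t,T]\times E$, or the whole space if $\beta\equiv0$. The time $\rho\wedge\tau_M$ is also optimal, so $\rho\leq\tau_M$. If $g(x)=M$, then $\rho=t$ and we are done.

Let $g(x)<M$, and let $\pi$ be a minimizer in \eqref{eq:dual}. We claim that
\begin{equation}\label{eq:certificate}
f(X_\rho)\leq\hat f(x)+\int\frac{s-g(X_\rho)}{M-s}\one_{\{\tau_s\leq\rho\}}\,\pi(ds)\qquad\text{on }\Omega_0.
\end{equation}
If $\rho<\tau_M$, then $X_\rho\in O_x$, and \eqref{eq:certificate} follows from \eqref{eq:dual} and \eqref{eq:pathwise}. If $\rho=\tau_M$, the integral equals $-|\pi|$. In that case the points $X_{\tau_s}\in\Sigma_x(s)$ converge to $X_\rho$ as $s\uparrow M$, so \eqref{eq:certificate} follows from \eqref{eq:mass}.

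The integrand in \eqref{eq:certificate} is at least $-1$. Tonelli's theorem and \eqref{eq:threshold} therefore give
\[
\E f(X_\rho)\leq p\hat f(x)+(1-p)|\pi|+(1-p)\sup f.
\]
It remains to use $|\pi|\leq\hat f(x)-\inf f$, which follows from \eqref{eq:mass}.
\end{proof}

\subsection{The face-lift under a free drift}
We now realize a nearly optimal lottery along continuous paths. The controller visits its atoms in increasing order of $\ell(x,\cdot)$, and at each one she tosses a coin to decide whether to stay. Put $g_\eta:=g-\eta f$.

\begin{lemma}\label{lem:tour}
Let $g(x)<M$ and $\eps>0$. There are constants $\alpha,\eta_0>0$ and a compact set $K$ with the following property. For all $\eta\in(0,\eta_0]$ and $t\leq t_0<T$ there is a $K$-valued process $\Gamma_r=x+\int_{t_0}^r\dot\Gamma_q\,dq$ on $[t_0,T]$, with $\dot\Gamma$ bounded and predictable for the filtration of $W-W_{t_0}$, such that
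\begin{enumerate}[(a)]
\item $\E f(\Gamma_T)\geq\hat f(x)-\eps$;
\item $g_\eta(\Gamma_r)\leq\E[g_\eta(\Gamma_T)\mid\Fc^t_r]$ for all $r\in[t_0,T]$;
\item $\E g_\eta(\Gamma_T)\geq g_\eta(x)+\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (the lottery).} By Theorem~\ref{thm:dual} there is $\mu$ as in Lemma~\ref{lem:tails} with all $q_i>0$ and $\int f\,d\mu\geq\hat f(x)-\eps/2$. Choose $\theta\in(0,1)$ with $\theta\osc f\leq\eps/2$, choose $M'\in(\ell_n,M)$, and put $\alpha:=\theta(M'-\ell_n)/4$. For $i\leq n$ let $\gamma_i$ be a polygonal path from $x$ to $z_i$ on which $g\leq\ell_i+\alpha$. Let $\gamma$ be a polygonal path from $x$ to a point where $g\geq M'$. Let $K$ be the union of these paths, and choose $\eta_0>0$ with $\eta_0\|f\|\leq\alpha$.

Fix $\eta\leq\eta_0$, so that $|g_\eta-g|\leq\alpha$. Let $z_{n+1}$ maximize $g_\eta$ on $\gamma$, and let $\gamma_{n+1}$ be the part of $\gamma$ from $x$ to $z_{n+1}$. Then $g_\eta(z_{n+1})\geq M'-\alpha$. Put
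\[
\bar q_i:=(1-\theta)q_i\ \ (i\leq n),\qquad\bar q_{n+1}:=\theta,\qquad Q_i:=\sum_{j=i}^{n+1}\bar q_j,\qquad m_i:=\frac1{Q_i}\sum_{j=i}^{n+1}\bar q_j\,g_\eta(z_j).
\]
For $i\leq n$, Lemma~\ref{lem:tails} and $Q_i\leq1$ give $m_i-\ell_i\geq-\alpha+\theta(M'-\ell_i)/Q_i\geq3\alpha$. Therefore
\begin{equation}\label{eq:promise}
m_i\geq\max_{\gamma_i}g_\eta+\alpha\quad(i\leq n),\qquad m_{n+1}=\max_{\gamma_{n+1}}g_\eta.
\end{equation}
Since $m_i$ is a proper convex combination of $g_\eta(z_i)$ and $m_{i+1}$, it follows that
\begin{equation}\label{eq:monotone}
g_\eta(z_i)\leq m_i\leq m_{i+1}\qquad(i\leq n).
\end{equation}

\textbf{Step 2 (the path).} Divide $[t_0,T]$ into $3n+1$ equal intervals. Round $i\leq n$ uses three of them. In the first, $\Gamma$ moves from $x$ to $z_i$ along $\gamma_i$ at constant speed. In the second it rests at $z_i$. If the increment of the first component of $W$ over this second interval is below its $\bar q_i/Q_i$-quantile, then $\Gamma$ stays at $z_i$ until $T$. Otherwise it returns to $x$ along $\gamma_i$ in the third interval, and the next round begins. If $\Gamma$ has not settled after $n$ rounds, it follows $\gamma_{n+1}$ in the last interval.

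The law of $\Gamma_T$ is $\sum_i\bar q_i\delta_{z_i}$. This gives (a), and (c) follows from \eqref{eq:promise} with $i=1$. The conditional expectation in (b) equals $m_i$ on the way out along $\gamma_i$ and $m_{i+1}$ on the way back. During the rest at $z_i$ it is a convex combination of $g_\eta(z_i)$ and $m_{i+1}$. Once $\Gamma$ has settled, it equals $g_\eta(\Gamma_r)$. In each case (b) follows from \eqref{eq:promise} and \eqref{eq:monotone}.
\end{proof}

We say that $z^*$ is a \emph{strong maximizer} of $g$ if $g(z_n)\to M$ implies $z_n\to z^*$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:standing} and \ref{ass:drift}, for every $x\in\R^d$,
\[
\lim_{t\uparrow T}V(t,x)=\lim_{t\uparrow T,\ \delta\downarrow0}\underline V_\delta(t,x)=\hat f(x).
\]
If $g$ has a strong maximizer, then also $\overline V_\delta(t,x)\to\hat f(x)$ as $t\uparrow T$ and $\delta\downarrow0$.
\end{theorem}

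\begin{proof}
In view of Theorem~\ref{thm:upper}, the first statement only requires $\liminf\underline V_\delta(t,x)\geq\hat f(x)$ for $g(x)<M$. Fix $\eps>0$. Take $\Gamma$ from Lemma~\ref{lem:tour} with $\eta=\eta_0$ and $t_0=t$, and let $\nu=\su(\dot\Gamma)$. The set $K$ does not depend on $t$, so Lemma~\ref{lem:tracking}(i) shows that $\sup_{[t,T]}|X^\nu-\Gamma|\to0$ in probability as $t\uparrow T$. The payoffs are bounded, and uniformly continuous near $K$. Hence the quantity $\Delta=\Delta(X^\nu,\Gamma)$ defined in \eqref{eq:Delta} tends to $0$. By Lemma~\ref{lem:tilt},
\[
\underline V_\delta(t,x)\geq\hat f(x)-\eps-\Delta-(\delta+2\Delta)/\eta_0.
\]
Let $t\uparrow T$ and $\delta\downarrow0$, and then $\eps\downarrow0$. The statement about $\overline V_\delta$ follows from $\overline V_\delta\geq V$ and Lemma~\ref{lem:robust}.
\end{proof}

\begin{corollary}\label{cor:criterion}
For bounded continuous $f$ and $g$ the following are equivalent.
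\begin{enumerate}[(i)]
\item For every system satisfying Assumption~\ref{ass:standing}, $V(t,\cdot)\to f$ pointwise as $t\uparrow T$.
\item This convergence holds for one system satisfying Assumptions~\ref{ass:standing} and \ref{ass:drift}.
\item The function $f$ is opposed to $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:envelope}, (iii) means $\hat f=f$. So (iii) implies (i) by Theorem~\ref{thm:upper}, and (ii) implies (iii) by Theorem~\ref{thm:main}. Clearly (i) implies (ii).
\end{proof}

\begin{remark}
The zero-sum payoff $-g$ is opposed to $g$, whereas $\hat f\equiv M$ for $f=g$. This recovers the contrast observed in \cite{BL}. It is not enough for the players to rank outcomes in opposite orders: if $f=\varphi\circ g$ with $\varphi$ decreasing but not concave on the range of $g$, a free drift produces a face-lift. On the other hand, a function opposed to $g$ need not be a function of $g$. In Example~\ref{ex:wells}, one such function equals $-h$ on $[1,2+h]$ and $-g$ elsewhere.
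\end{remark}

The formula persists when only some coordinates have a free drift. Write $z=(z',z'')\in\R^{d'}\times\R^{d-d'}$.

\begin{corollary}\label{cor:partial}
In addition to Assumption~\ref{ass:standing}, suppose that
\begin{enumerate}[(a)]
\item $f$ and $g$ are uniformly continuous, and $g(\cdot,x'')$ has a strong maximizer in $\R^{d'}$;
\item Assumption~\ref{ass:drift} holds with $v$ restricted to $\R^{d'}\times\{0\}$;
\item the last $d-d'$ rows of $b(r,z,u)$ and $\sigma(r,z,u)$ are bounded by $L(1+|z''|)$.
\end{enumerate}
Then, as $t\uparrow T$, $V(t,x)$ converges to the value at $x'$ of the function \eqref{eq:fhat} formed from $f(\cdot,x'')$ and $g(\cdot,x'')$.
\end{corollary}

\begin{proof}
For the lower bound, repeat the proof of Theorem~\ref{thm:main} with a process $\Gamma$ that moves in $\R^{d'}\times\{x''\}$. For the upper bound, (c) and the estimate in the proof of Lemma~\ref{lem:tracking}(i) show that $\sup_{[t,T]}|X''-x''|\to0$ in probability, uniformly in $\nu$. By uniform continuity, $\Delta_t:=\sup_\nu\Delta(X,(X',x''))\to0$. The time $\rho^\nu$ is $2\Delta_t$-optimal for $(X',x'')$, and $\E f(X_{\rho^\nu})\leq\E f(X'_{\rho^\nu},x'')+\Delta_t$. Now apply Lemma~\ref{lem:robust} in $\R^{d'}$ to $Z=X'$.
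\end{proof}

\section{The Game with an Arbitrary Horizon}\label{sec:horizon}

The stopper cannot intercept a jump. Given enough time, a controller who chooses the jump sizes can therefore avoid the passes altogether.

\begin{assumption}[Free jumps]\label{ass:jumps}
We have $U=U_1\times\R^d$. For $u=(u_1,u_2)$, the coefficients $b$ and $\sigma$ do not depend on $u_2$, and $\beta(r,x,u,e)=u_2$.
\end{assumption}

The relevant benchmark is
\[
f^\sharp(x):=\sup\Big\{\int f\,d\mu:\ \mu\text{ is a probability measure on }\R^d,\ \int g\,d\mu\geq g(x)\Big\}\geq\hat f(x).
\]
Finitely supported measures suffice here, since the mean of a bounded random vector lies in the convex hull of its values.

\begin{theorem}\label{thm:horizon}
Let Assumptions~\ref{ass:standing} and \ref{ass:drift} hold, and let $t<T$.
\begin{enumerate}[(i)]
\item If $\beta\equiv0$, then $V(t,x)=\hat f(x)$ for all $x$.
\item If Assumption~\ref{ass:jumps} holds and $g(x)<M$, then
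\begin{equation}\label{eq:sandwich}
p_t\,\hat f(x)+(1-p_t)\,f^\sharp(x)\leq V(t,x)\leq f^\sharp(x).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem~\ref{thm:upper} gives $V\leq\hat f$, and both sides equal $f(x)$ if $g(x)=M$. For $g(x)<M$, take $\Gamma$ from Lemma~\ref{lem:tour} with $t_0=t$ and $\eta=\eta_0$. Lemma~\ref{lem:tracking}(ii) provides controls $\nu^n$ with $\Delta(X^{\nu^n},\Gamma)\to0$. Lemma~\ref{lem:tilt} then gives $V(t,x)\geq\hat f(x)-\eps$.

(ii) The upper bound holds because $\E g(X^\nu_{\rho^\nu})\geq g(x)$. For the lower bound, fix $\eps>0$ and $t_0\in(t,T)$, and take $\alpha$ and $\eta_0$ from Lemma~\ref{lem:tour}. Choose $\eta\in(0,\eta_0]$ with $2\eta\|f\|<\alpha e^{-\kappa T}$, and let $\Gamma^0$ be the corresponding process on $[t_0,T]$. Let $\mu^\sharp$ be finitely supported, with $\int g\,d\mu^\sharp\geq g(x)$ and $\int f\,d\mu^\sharp\geq f^\sharp(x)-\eps$. Let $\xi$ be a $1$-periodic step function whose law under Lebesgue measure on $[0,1]$ is $\mu^\sharp$.

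Let $T_1$ be the first jump time of $N$ after $t$. For an integer $j$, define $\Gamma$ as follows. It rests at $x$ until $T_1\wedge t_0$. If $T_1\leq t_0$, it jumps to $\xi(jT_1)$ and stays there. Otherwise it follows $\Gamma^0$ on $[t_0,T]$. For a bounded function $\psi$ and $r\in[t,t_0]$, on the event $\{T_1>r\}$ we have
\[
\E[\psi(\Gamma_T)\mid\Fc^t_r]=\int_r^{t_0}\kappa e^{-\kappa(q-r)}\psi(\xi(jq))\,dq+e^{-\kappa(t_0-r)}\,\E\psi(\Gamma^0_T).
\]
Integration by parts shows that the integral equals $(1-e^{-\kappa(t_0-r)})\int\psi\,d\mu^\sharp+O(1/j)$, uniformly in $r$.

Take $\psi=g_\eta$. We have $\int g_\eta\,d\mu^\sharp\geq g_\eta(x)-2\eta\|f\|$. By Lemma~\ref{lem:tour}(c), the conditional expectation is at least
\[
g_\eta(x)-2\eta\|f\|+\alpha e^{-\kappa T}+O(1/j),
\]
which exceeds $g_\eta(x)$ for large $j$. So $g_\eta(\Gamma_r)\leq\E[g_\eta(\Gamma_T)\mid\Fc^t_r]$ while $\Gamma$ waits at $x$. This is an equality after $\Gamma$ has jumped, and it holds along $\Gamma^0$ by Lemma~\ref{lem:tour}(b).

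The process $\Gamma$ has the form \eqref{eq:Gamma} with $\zeta_r=(\xi(jr)-x)\one_{\{r\leq T_1\wedge t_0\}}$. Lemmas~\ref{lem:tracking}(ii) and \ref{lem:tilt} therefore give $V(t,x)\geq\E f(\Gamma_T)$ for large $j$. Taking $\psi=f$ and $r=t$, and letting $j\to\infty$, we obtain
\[
V(t,x)\geq\big(1-e^{-\kappa(t_0-t)}\big)f^\sharp(x)+e^{-\kappa(t_0-t)}\hat f(x)-\eps.
\]
Finally let $t_0\uparrow T$ and $\eps\downarrow0$.
\end{proof}

\begin{corollary}
Under Assumptions~\ref{ass:standing}, \ref{ass:drift} and \ref{ass:jumps}, the game with the payoffs of Example~\ref{ex:wells} has
\[
V(t,0)=1-h\,e^{-\kappa(T-t)}\qquad\text{for all }t<T.
\]
In particular, the lower bound in \eqref{eq:sandwich} can be attained. For $\kappa>0$, the term $\osc f$ in \eqref{eq:upper} cannot be multiplied by any universal constant smaller than $1$.
\end{corollary}

\begin{proof}
Here $\hat f(0)=1-h$ and $f^\sharp(0)=1$, so \eqref{eq:sandwich} gives $V(t,0)\geq1-hp_t$. Conversely, fix $\nu$, write $\rho=\rho^\nu$, and let $A=\{\tau_h\leq\rho\}$. Comparing $\rho$ with $\rho\wedge\tau_h$ gives $\E[g(X_\rho)\one_A]\geq h\P(A)$. Since $f\leq1-g$, it follows that $\E[f(X_\rho)\one_A]\leq(1-h)\P(A)$. On $A^c$ we have $f(X_\rho)=0$ unless a jump has occurred. Let $A'$ be the part of $A^c$ on which there is a jump. Then
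\[
\E f(X_\rho)\leq(1-h)\big(1-\P(A')\big)+\P(A')\leq1-h+h(1-p_t).
\]
Thus $V(t,0)-\hat f(0)=h(1-p_t)\osc f$, and $h<1$ is arbitrary.
\end{proof}

\appendix

\section{Tracking a Path}

Consider a process of the form
\begin{equation}\label{eq:Gamma}
\Gamma_r=x+\int_t^r\dot\Gamma_q\,dq+\int_t^r\!\!\int_E\zeta_q\,N(dq,de),\qquad|\Gamma|\leq R,
\end{equation}
where $\dot\Gamma$ and $\zeta$ are bounded and predictable.

\begin{lemma}\label{lem:tracking}
Let Assumptions~\ref{ass:standing} and \ref{ass:drift} hold.
\begin{enumerate}[(i)]
\item If $\zeta=0$ and $\nu=\su(\dot\Gamma)$, then $\P(\sup_{[t,T]}|X^\nu-\Gamma|>\eps)\leq(C\eps^{-2}+\kappa)(T-t)$ for all $\eps>0$, where $C$ depends only on $d,L,R$ and $T$.
\item Suppose that either $\beta\equiv0$ and $\zeta=0$, or Assumption~\ref{ass:jumps} holds. Then there are $\nu^n\in\Uc^t$ such that $\sup_{[t,T]}|X^{\nu^n}-\Gamma|\to0$ in probability.
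\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X^0$ solve \eqref{eq:sde} with the same control and without the jump term. The drift and volatility of $D:=X^0-\Gamma$ are bounded by $L(1+R+|D|)$. The inequalities of Doob and Gr\"onwall give $\E\sup_{[t,T]}|D|^2\leq C(T-t)$. The processes $X^\nu$ and $X^0$ agree unless $N$ has a point in $(t,T]\times E$, which has probability at most $\kappa(T-t)$.

(ii) Let $D^n$ solve
\[
dD_r=\big[b\big(r,\Gamma_r+D_r,\su(\dot\Gamma_r-nD_r)\big)-\dot\Gamma_r\big]dr+\sigma\big(r,\Gamma_r+D_r,\su(\dot\Gamma_r-nD_r)\big)dW_r,\qquad D_t=0.
\]
The coefficients are locally Lipschitz and of linear growth in $D$, uniformly in $(r,\omega)$. Hence there is a continuous square-integrable solution. Put $\nu^n:=\su(\dot\Gamma-nD^n)$, and under Assumption~\ref{ass:jumps} replace its second component by $\zeta$. Then $\nu^n\in\Uc^t$ and $X^{\nu^n}=\Gamma+D^n$.

While $|D^n|\leq1$, the drift of $D^n$ differs from $-nD^n$ by at most $L(2+R)$, and its volatility is bounded by the same constant. By It\^o's formula, the drift of $|D^n|^4$ is then at most
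\[
-4n|D^n|^4+C|D^n|^2\leq C^2/(16n),
\]
with $C$ independent of $n$. Stopping when $|D^n|$ reaches $\eps\leq1$ gives $\eps^4\,\P(\sup_{[t,T]}|D^n|\geq\eps)\leq C^2T/(16n)$.
\end{proof}

\section{Nearly Optimal Stopping Times}

For adapted c\`adl\`ag processes $Z$ and $\Gamma$ put
\begin{equation}\label{eq:Delta}
\Delta(Z,\Gamma):=\E\sup_{r\in[t,T]}\big(|f(Z_r)-f(\Gamma_r)|+|g(Z_r)-g(\Gamma_r)|\big).
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $\eta>0$, and suppose that $g_\eta(\Gamma_r)\leq\E[g_\eta(\Gamma_T)\mid\Fc^t_r]$ for all $r\in[t,T]$. If $\rho$ is $\delta$-optimal for $Z$ and $\Delta=\Delta(Z,\Gamma)$, then
\[
\E f(Z_\rho)\geq\E f(\Gamma_T)-\Delta-(\delta+2\Delta)/\eta.
\]
\end{lemma}

\begin{proof}
Right-continuity and optional sampling give $\E g_\eta(\Gamma_\rho)\leq\E g_\eta(\Gamma_T)$. Hence
\[
\eta\,\E[f(\Gamma_\rho)-f(\Gamma_T)]\geq\E[g(\Gamma_\rho)-g(\Gamma_T)]\geq\E[g(Z_\rho)-g(Z_T)]-2\Delta\geq-\delta-2\Delta.
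\]
It remains to use $\E f(Z_\rho)\geq\E f(\Gamma_\rho)-\Delta$.
\end{proof}

\begin{lemma}\label{lem:robust}
Suppose that $g$ has a strong maximizer $z^*$, and let $x\in\R^d$ and $\eps>0$. There is a constant $C$, depending only on $f,g,x$ and $\eps$, such that in the setting of Lemma~\ref{lem:threshold}
\[
\E f(Z_\rho)\leq\hat f(x)+2\eps+C(\delta+1-p).
\]
\end{lemma}

\begin{proof}
We have $f\leq f(z^*)+\eps$ wherever $g$ is close enough to $M$. Since $f$ is bounded, there is $C_0\geq0$ such that
\begin{equation}\label{eq:top}
f\leq f(z^*)+\eps+C_0(M-g)\qquad\text{on }\R^d.
\end{equation}
If $x=z^*$, then $\E g(Z_\rho)\geq M-\delta$, and \eqref{eq:top} gives the result.

Otherwise $a:=g(x)<M$. Let $\pi$ be a minimizer in \eqref{eq:dual}. Any points $w_s\in\Sigma_x(s)$ converge to $z^*$ as $s\uparrow M$, so \eqref{eq:mass} gives $f(z^*)+|\pi|\leq\hat f(x)$. Choose $s_0\in(a,M)$ with $C_0(M-s_0)\leq\eps$, and define the finite measure
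\[
\Lambda(ds):=\one_{[a,s_0)}(s)\,\frac{\pi(ds)}{M-s}+C_0\,\delta_{s_0}(ds).
\]
We claim that
\begin{equation}\label{eq:global}
f(z)+\int\big(g(z)-s\big)\one_{\{s\leq\ell(x,z)\}}\,\Lambda(ds)\leq\hat f(x)+2\eps\qquad\text{for all }z\in\R^d.
\end{equation}
If $\ell(x,z)<s_0$, this follows from \eqref{eq:dual}. If $\ell(x,z)\geq s_0$, the left side is at most $f(z)+|\pi|+C_0(g(z)-s_0)$. By \eqref{eq:top}, this is at most $f(z^*)+|\pi|+2\eps$, which proves the claim.

Apply \eqref{eq:global} at $z=Z_\rho$ on $\Omega_0$, and use \eqref{eq:pathwise} and \eqref{eq:threshold}. This yields
\[
\E f(Z_\rho)\leq\hat f(x)+2\eps+(1-p)\osc f+|\Lambda|\big(\delta+(1-p)(M-a)\big).\qedhere
\]
\end{proof}

\end{document}
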